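# The Limits of Scaled Gradient Descent: Condition-Number-Free Convergence Holds Exactly on Tree-Like Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD), as analyzed by Tong, Ma and Chi, estimates a low-rank matrix at a linear rate that does not depend on its condition number. The preconditioner is the block diagonal of the Hessian, so the method makes sense for any model that is linear in each factor. It is now used for many tensor formats, but which of them inherit the guarantee has not been determined.

We settle this for all sum-of-products models in which every factor has a sufficiently large index of its own. If the model is *tree-like*, the matrix guarantee extends, with constants that depend only on the number of factors. For every other model, there are targets with bounded condition number on which every stable block-preconditioned method, including ScaledGD and alternating least squares, needs $\Omega(\epsilon^{-2})$ iterations to halve an initial error of $\epsilon$. Tensor rings can be worse. There are $4\times4\times4$ targets with condition number at most $\sqrt2$, and open sets of initializations at arbitrarily small distance, from which these methods never converge. On rings, a uniform rate is also out of reach for preconditioners that leave one pair of factors uncoupled, and a rank-independent rate is out of reach for momentum.

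## 1 Introduction

Many estimation problems are solved by writing the unknown array as a product of small factors and running gradient descent on the factors. For a rank-$r$ matrix $X_\star$, this approach slows down in proportion to the condition number $\kappa$. Tong, Ma and Chi [TMC21] proved that the iteration

$$L\leftarrow L-\eta\nabla f(LR^\top)R(R^\top R)^{-1},\qquad R\leftarrow R-\eta\nabla f(LR^\top)^\top L(L^\top L)^{-1}$$

removes this dependence. Under restricted isometry, it converges from every point within distance $0.1\sigma_r(X_\star)$ of the truth and reaches $\epsilon$-accuracy in $O(\log(1/\epsilon))$ steps.

The rule inverts the diagonal blocks of the Hessian of the factorization loss [TMC21, Proposition 2], so it is not tied to matrices. Suppose that $X=\mathcal X(F_1,\dots,F_N)$ is linear in each factor, and let $J_v$ be its derivative with respect to $F_v$. ScaledGD then updates all factors simultaneously by

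$$F_v\leftarrow F_v-\eta\,(J_v^\top J_v)^{-1}J_v^\top\nabla f(X),\qquad v=1,\dots,N. \tag{1}$$

The concluding section of [TMC21] asks whether this device is useful beyond low-rank matrices. Guarantees have since been proved for two tensor formats, and the same preconditioner is used for several others without such guarantees. This leads to our question: *for which factorizations does block preconditioning give a basin and a rate that are free of the condition number?*

### 1.1 Cycles are the obstruction

Call a model tree-like if its factors can be placed on a tree so that each index occupies a connected set of factors, and each summed index occupies exactly two. Table 1 summarizes the results.

- *Tree-like models.* ScaledGD converges at a rate and in a relative basin that depend only on $N$ (Theorem 1). This covers matrices and the Tucker, tensor train, hierarchical Tucker and butterfly formats.
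- *All other models.* If every factor has a large enough private index, the worst-case iteration complexity is $\Omega(\epsilon^{-2})$, already for targets with bounded condition number (Theorem 2). The bound holds even if the preconditioners are chosen with knowledge of the target.
- *Tensor rings.* No basin radius can be given in terms of the condition number (Theorem 3).
- *Possible remedies.* On a ring, a uniformly good preconditioner must couple every pair of factors (Theorem 4). With three factors and bond dimension $r$, neither a correction of rank $r/3$ nor $r/3$ steps with arbitrary momentum suffices (Theorem 5).

| Model | Targets | Worst-case iterations to $\epsilon$-accuracy | Reference |
|---|---|---|---|
| Matrix | any $\kappa$ | $O(\log(1/\epsilon))$ | [TMC21] |
| Tucker | any $\kappa$ | $O(\log(1/\epsilon))$ | [TMP+22] |
| Any tree-like model | any $\kappa$ | $O(N\log(1/\epsilon))$ | Theorem 1 |
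| Any other wide model (CP, ring, grid) | $\kappa\le 2^N$ | $\Omega(\epsilon^{-2})$ | Theorem 2 |
| Ring with bond dimension 2 | $\kappa\le\sqrt{N-1}$ | no convergence | Theorem 3 |

*Table 1: ScaledGD started within a fixed relative distance of the target. Wide models are defined in Section 2.1.*

### 1.2 Related work

Condition-number-free guarantees for ScaledGD are known for matrices [TMC21, LH26], Tucker tensors [TMP+22] and low-tubal-rank tensors [Wu25]. Riemannian methods for tensor trains have such rates as well [CLX22]. Block preconditioners have been proposed for tensor trains [KSV16], the CP format [DGGG22] and tensor rings [GPY24]. The proof of Theorem 1 uses canonical forms for trees, as in [LRSV13], and a second-order identity familiar from [WCCL16]. Our main contribution is the converse.

The degenerate tensors behind the lower bounds are classical. De Silva and Lim [dSL08] studied the failure of closedness for CP. Landsberg, Qi and Ye [LQY12] proved it for tensor networks with a loop. The same configurations occur in contingency tables that have positive margins but no maximum likelihood estimate [Hab74]. For CP, degeneracy is known to cause ill-conditioning [BV18], and the slow "swamps" of alternating least squares have been studied in detail [Moh19]. Spurious local minima of tensor rings appear in [CLL20].

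To our knowledge, these works give neither a classification of models nor an iteration lower bound for all block preconditioners. They also do not show non-convergence from arbitrarily small distance to a well-conditioned, exactly representable target. Comparing an arbitrary block scaling with the block Jacobi scaling is an idea from [Dem83], and the matrix splitting in Appendix E.1 is a special case of [AHMR88].

### 1.3 Paper organization and notation

Section 2 states the results, Section 3 outlines the proofs, and Section 4 lists open questions. Complete proofs are in the appendices.

We write $\|\cdot\|$ for the Frobenius norm of an array, $\|\cdot\|_{\mathsf{op}}$ for the operator norm, and $A^\dagger$ for the pseudoinverse. The orthogonal projector onto the range of $J_v$ is $P_v$. We set $J=[J_1,\dots,J_N]$ and $H=\sum_vP_v$. The tensor at iteration $t$ is $X_t$.

## 2 Scaled Gradient Descent for General Factorizations

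### 2.1 Assumptions and error metric

A *model* consists of $N\ge2$ factors and finitely many indices. Each index has a finite range and is either an *output* index or a *summed* index. Factor $v$ is a real array $F_v$ indexed by a set $I_v$ of indices. Every index lies in some $I_v$, and every summed index lies in at least two. The *model tensors* are the arrays

$$\mathcal X(F)[\text{output indices}]=\sum_{\text{summed indices}}\ \prod_{v=1}^NF_v[I_v].$$

An index is *shared* if it lies in at least two factors, and *private* otherwise. Let $r_v$ be the number of joint values of the summed indices of $v$.

**Definition 1 (Tree-like).** A *join tree* is a tree on the factors in which the factors containing any given index form a connected set. A model is *tree-like* if it has a join tree and every summed index lies in exactly two factors.

**Definition 2 (Wide).** A model is *wide* if every shared index takes at least two values, and every factor $v$ has exactly one private index, which takes $n_v\ge r_v$ values.

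The model $LR^\top$ with $n_1,n_2\ge r\ge2$ is both tree-like and wide.

In a wide model, fix a joint value $b$ of the shared output indices of $v$, if there are any. Let $X^{(v,b)}$ be the unfolding whose rows are indexed by the private index of $v$ and whose columns are indexed by the output indices outside $I_v$. For a model tensor it has rank at most $r_v$. Define

$$\sigma(X)=\min_{v,b}\sigma_{r_v}(X^{(v,b)}),\qquad \kappa(X)=\max_{v,b,b'}\frac{\sigma_1(X^{(v,b)})}{\sigma_{r_v}(X^{(v,b')})}.$$

For matrices these are $\sigma_r(X)$ and the usual condition number. As in [TMC21], $\epsilon$-accuracy means $\|X-X_\star\|\le\epsilon\,\sigma(X_\star)$.

### 2.2 Tree-like models

The positive result does not require wideness. Fix a join tree. For an edge $e=\{u,v\}$, the indices occurring on both sides of $e$ are those in $I_u\cap I_v$. Let $r_e$ be the number of joint values of the summed ones, and let $b$ be a joint value of the output ones. The remaining output indices split between the two sides, which gives an unfolding $X^{(e,b)}$. Put

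$$\sigma_T(X)=\min_{e,b}\sigma_{r_e}(X^{(e,b)}).$$

If the model is also wide, then $\sigma_T\ge\sigma$ on model tensors (Appendix B.4). The next theorem therefore also holds with $\sigma$ in place of $\sigma_T$.

**Theorem 1.** *Let the model be tree-like, let $X_\star$ be a model tensor with $\sigma_T(X_\star)>0$, and let $f(X)=\frac12\|\mathcal A(X-X_\star)\|^2$ for a linear map $\mathcal A$. Suppose that*

$$(1-\delta)\|Y\|^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|^2$$

*for every sum $Y$ of three model tensors, with $\delta\le0.1/N$. If $0<\eta\le1/N$ and $\|X_0-X_\star\|\le0.1\sigma_T(X_\star)/N$, then the iterates of (1) are well defined and*

$$\|X_t-X_\star\|\le(1-\eta/4)^t\|X_0-X_\star\|\qquad\text{for all }t\ge0.$$

For $N=2$ this recovers the local guarantee of [TMC21, Lemma 1], up to constants and the order of the restricted isometry.

### 2.3 All other models

All lower bounds use the fully observed loss $f(X)=\frac12\|X-X_\star\|^2$, for which $\delta=0$.

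**Algorithms.** A *stable block method* is any sequence of updates

$$F_v\leftarrow F_v-D_vJ_v^\top(X-X_\star),\qquad D_v\succeq0,\qquad \sum_vJ_vD_vJ_v^\top\preceq\tfrac32I. \tag{2}$$

The matrices $D_v$ may be chosen arbitrarily at each step. The class contains:

- ScaledGD with $\eta\le3/(2N)$, with or without damping;
- gradient descent with step size at most $3/(2\|J\|_{\mathsf{op}}^2)$;
- alternating least squares, with the factors visited in any order.

Some step size restriction is unavoidable. Since $HX=NX$, ScaledGD is linearly unstable for $\eta>2/N$.

**Theorem 2.** *Let the model be wide and not tree-like. There is $c>0$, depending only on the model and its dimensions, such that the following holds for every $0<\epsilon\le c$. There are a model tensor $X_\star$ with $\kappa(X_\star)\le2^N$ and an initialization with $\|X_0-X_\star\|=\epsilon\,\sigma(X_\star)$ from which every stable block method satisfies*

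$$\|X_t-X_\star\|\ge\tfrac12\|X_0-X_\star\|\qquad\text{for all }t\le c/\epsilon^2.$$

Theorems 1 and 2 classify wide models. On a tree-like model, ScaledGD halves the error in $O(N)$ steps for every $\kappa$. On any other model, the number of steps is not bounded by any function of $\kappa$ and the dimensions.

### 2.4 Tensor rings

In the ring with $N\ge3$ factors and bond dimension $r$, factor $v$ has one private index and two summed indices $z_v,z_{v+1}$, numbered cyclically, each with $r$ values. We take $n_v=r^2$, so each $F_v$ is a square matrix.

**Theorem 3.** *Consider the ring with $r=2$. For every $\epsilon>0$ there are a model tensor $X_\star$ with $\kappa(X_\star)\le\sqrt{N-1}$ and a nonempty open set of initial factors with $\|X_0-X_\star\|<\epsilon\,\sigma(X_\star)$, from which every stable block method satisfies*

$$\inf_{t\ge0}\|X_t-X_\star\|>0.$$

For $N=3$ the target is a $4\times4\times4$ tensor whose three unfoldings all have condition number at most $\sqrt2$. Because the bad set is open, a sufficiently small perturbation of the initialization does not help. The theorem concerns uniformity over targets, and does not exclude a smaller basin around each individual target.

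### 2.5 Richer preconditioners and momentum

Let $D\succeq0$ be a preconditioner acting on all factors jointly. Near a factorization of $X_\star$, the linearized error is multiplied by $I-JDJ^\top$ at each step. Let $\chi(D)$ be the condition number of $JDJ^\top$ on the range of $J$, with $\chi(D)=\infty$ if it is singular there. The full Gauss–Newton choice $D=(J^\top J)^\dagger$ has $\chi(D)=1$.

**Theorem 4.** *Consider the ring with $r=2$. For every $B>0$ there is a model tensor $X_\star$ with $\kappa(X_\star)\le\sqrt{N-1}$ such that, at every factorization of $X_\star$, each $D\succeq0$ with a vanishing block $D_{uv}$, $u\ne v$, has $\chi(D)\ge B$.*

A single slow direction could be removed by a rank-one correction or an occasional long step. The last result shows that the number of slow directions can grow linearly with the bond dimension.

Write $\Gamma(F)$ for the increment in (1) with $\eta=1$. Arbitrary step size schedules and momentum are covered by

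$$F^{t+1}=F^t+\sum_{\tau\le t}\alpha_{t,\tau}\Gamma(F^\tau). \tag{3}$$

**Theorem 5.** *Consider the ring with $N=3$ and $r\ge3$. For every $B>0$ there is a model tensor $X_\star$ with $\kappa(X_\star)\le4$ such that:*

1. *$\chi(D_0+D_1)\ge B$ whenever $D_0\succeq0$ is block diagonal and $D_1\succeq0$ has rank at most $r/3$;*
2. *for every fixed choice of real coefficients in (3), there are initializations arbitrarily close to a factorization of $X_\star$ with $\|X_t-X_\star\|\ge\frac12\|X_0-X_\star\|>0$ for all $t\le r/3$.*

By contrast, the rate in Theorem 1 does not depend on the ranks.

## 3 Proof Sketch

### 3.1 A warm-up example: three factors in a cycle

Consider $X_{ijk}=A_{ij}B_{jk}C_{ki}$ with $i,j,k\in\{0,1\}$. Let $Y(s)$ equal $s$ at positions $000$ and $111$, and $1$ elsewhere. It is a model tensor for $s>0$: give $A,B,C$ diagonal entries $\sqrt s$ and off-diagonal entries $1$, then divide $A$ by $\sqrt s$.

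Write $\Delta=X-X_\star$. The ScaledGD update of $A$ rescales each fiber $X_{ij\cdot}$ by

$$1-\eta\,\frac{\langle\Delta_{ij\cdot},X_{ij\cdot}\rangle}{\|X_{ij\cdot}\|^2}.$$

Every fiber of $Y(s)$ contains a $1$, so the tensor is well conditioned. If the target is $Y(s/2)$, the rescalings are $1+O(s^2)$, while the two small entries must be halved. If the target is $Y(-s)$, which is also a model tensor, those entries must change sign, and positive rescalings cannot achieve this. These two observations lead to Theorems 2 and 3.

### 3.2 Proof outline for tree-like models

For increments $E=(E_v)$, define the remainder

$$\mathcal R(E)=\mathcal X(F+E)-\mathcal X(F)-\sum_vJ_vE_v.$$

The first lemma rests on the fact that a tree has one more vertex than it has edges.

**Lemma 1.** *In a tree-like model, let $X=\mathcal X(F)$ and $X_\star$ be model tensors with $\sigma_T>0$. Then every $J_v$ is injective, and $\Delta=X-X_\star$ satisfies*

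$$\langle\Delta,H\Delta\rangle\ge\Big(1-\frac{N\|\Delta\|^2}{\sigma_T(X_\star)^2}\Big)\|\Delta\|^2.$$

**Lemma 2.** *In the same setting, if $U=\sum_v\|J_vE_v\|\le\sigma_T(X)$, then $\|\mathcal R(E)\|\le U^2/\sigma_T(X)$.*

Theorem 1 follows by combining the two; see Appendix B.

### 3.3 Proof outline for all other models

In a wide model, a *multiplier at $v$* is a family $\Theta=(\Theta^{(b)})_b$ of $n_v\times n_v$ matrices. It acts on tensors by $(\Theta Y)^{(v,b)}=\Theta^{(b)}Y^{(v,b)}$, and on $F_v$ in the same way. Multipliers at different factors commute, because they act on different private indices and leave the shared indices fixed.

A stable block method moves by multipliers whose squared sizes are summable.

**Lemma 3.** *In a wide model, suppose that $\sigma(X_\star)>0$ and $\|X_0-X_\star\|\le\epsilon\,\sigma(X_\star)$ with $\epsilon\le1/(20N)$. Along every stable block method the error is nonincreasing, and $F_v^{t+1}=(I+\Theta_{v,t})F_v^t$ for multipliers satisfying*

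$$\sum_{t\ge0}\sum_v\|\Theta_{v,t}\|_{\mathsf{op}}^2\le7\epsilon^2.$$

Every model that is not tree-like has a direction that multipliers cannot produce to first order.

**Lemma 4.** *In a wide model that is not tree-like, there is a polynomial curve $Y(s)$ such that:*

1. *$Y(s)$ is a model tensor for $s>0$;*
2. *$\sigma(Y(s))>0$ and $\kappa(Y(s))\le2^N$ for $0\le s\le1$;*
3. *$Z=Y'(0)$ is nonzero and orthogonal to $\Theta Y(0)$ for every multiplier $\Theta$.*

Moving from $Y(s)$ to $Y(s^2)$ thus requires a total multiplier of constant size. By Lemma 3, this takes $\Omega(s^{-2})$ steps. Appendix C gives the details.

### 3.4 Proof outline for rings

Theorem 3 follows from an orientation that the iterates cannot change.

**Lemma 5.** *In the ring with $r=2$, let $F$ and $F^{(1)},F^{(2)},\dots$ be tuples of invertible factors with $\mathcal X(F^{(n)})\to\mathcal X(F)$. Then $\det F_2^{(n)}$ and $\det F_2$ have the same sign for all large $n$.*

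Theorem 5 follows from many small eigenvalues at separated scales.

**Lemma 6.** *In the ring with $N=3$ and $r\ge3$, let $K=\lfloor r/3\rfloor+1$. For every $\zeta\in(0,1)$ there is a model tensor with $\kappa\le4$ at which $H$ has positive eigenvalues $\lambda_1,\dots,\lambda_K$ with $\lambda_1\le\zeta$ and $\lambda_{a+1}\le\zeta\lambda_a$ for $a<K$.*

These lemmas are proved in Appendices D and E.

## 4 Conclusions

Among wide models, the guarantee of Tong, Ma and Chi extends exactly to the tree-like ones. For the others, it fails already at bounded condition number. Three questions remain.

- *The critical condition number.* Is $\sqrt2$ the smallest condition number at which uniform convergence fails for the three-factor ring?
- *Models that are not wide.* Theorem 2 does not cover rings or grids with $n_v<r_v$, or factors without a private index.
- *Adaptive long steps.* Theorem 5 treats fixed coefficients. We have no lower bound for methods that take arbitrarily long adaptive steps.

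## A Technical Lemmas

By Weyl's inequality, $\sigma$ and $\sigma_T$ are 1-Lipschitz in the Frobenius norm. Also, if $u_v\ge0$ and $U=\sum_vu_v\le\rho$, then

$$\sum_{|S|\ge2}\rho^{1-|S|}\prod_{v\in S}u_v\le\rho\,(e^{U/\rho}-1-U/\rho)\le U^2/\rho, \tag{4}$$

where $S$ ranges over sets of factors.

### A.1 Updates as multipliers

**Lemma 7.** *In a wide model, let $X=\mathcal X(F)$ with $\sigma(X)>0$. For any increments $E$ there are multipliers $\Theta_v$ such that*

$$E_v=\Theta_vF_v,\qquad J_vE_v=\Theta_vX,\qquad\|\Theta_v\|_{\mathsf{op}}\le\|J_vE_v\|/\sigma(X).$$

*Hence the range of $J_v$ is $\{\Theta X:\Theta\text{ a multiplier at }v\}$, and $\mathcal X(F+E)=\prod_v(I+\Theta_v)X$. If $U=\sum_v\|J_vE_v\|\le\sigma(X)$, then $\|\mathcal R(E)\|\le U^2/\sigma(X)$.*

*Proof.* We have $X^{(v,b)}=F_v^{(b)}C^\top$, where $F_v^{(b)}$ is $n_v\times r_v$ and $C$ is the contraction of the other factors. Both matrices have full column rank. Take

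$$\Theta_v^{(b)}=E_v^{(b)}(F_v^{(b)})^\dagger=(E_v^{(b)}C^\top)(X^{(v,b)})^\dagger.$$

Since $E_v^{(b)}C^\top=(J_vE_v)^{(v,b)}$, the three displayed properties follow. The remainder equals $\sum_{|S|\ge2}\prod_{v\in S}\Theta_vX$. Bound one operator in each term by $\|\Theta_vX\|=\|J_vE_v\|$ and the others by their operator norms, and apply (4). ∎

### A.2 Separated supports

Call a set $\Omega$ of output positions *separated* if no two of its elements differ only in the private index of a single factor. Let $\mathbb R^\Omega$ be the space of tensors supported on $\Omega$.

**Lemma 8.** *Let $\Omega$ be separated and $Y\in\mathbb R^\Omega$.*

1. *The rows of each $Y^{(v,b)}$ have disjoint supports, so the nonzero singular values are the nonzero row norms.*
2. *If a multiplier $\Theta$ is diagonal, then $\Theta Y$ is an entrywise rescaling of $Y$. If $\Theta$ has zero diagonal, then $\Theta Y$ vanishes on $\Omega$.*
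3. *For any set $S$ of factors, the orthogonal projector onto the span of the tensors $\Theta Y$, with $\Theta$ a multiplier at some $v\in S$, acts on $\mathbb R^\Omega$ as the projector onto the span generated by the diagonal multipliers alone.*

*Proof.* Each column of each unfolding contains at most one position of $\Omega$. This gives parts 1 and 2. By part 2, the span in part 3 is the orthogonal sum of its diagonal part, which lies in $\mathbb R^\Omega$, and a subspace orthogonal to $\mathbb R^\Omega$. ∎

### A.3 Diagonal factors

In a wide model, let $x$ range over the joint values of all shared indices, and let $x_v$ be its restriction to $I_v$. Identify $r_v$ values of the private index $p_v$ with the joint values of the summed indices of $v$. Given functions $w_v$, set

$$F_v[p_v,x_v]=w_v(x_v)\,\mathbf 1\{p_v\text{ equals the summed part of }x_v\}.$$

Then

$$\mathcal X(F)=\sum_x\Big(\prod_vw_v(x_v)\Big)e_x, \tag{5}$$

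where the $e_x$ are distinct standard basis tensors.

Their positions form a separated set, because every summed index is recorded in at least two private indices. By Lemma 8, the squared singular values of $\sum_xy(x)e_x$ at factor $v$ are the marginal sums of $y^2$ with $x_v$ fixed. Diagonal multipliers at $v$ multiply $y$ by functions of $x_v$.

## B Proof for Tree-Like Models

For an edge $e=\{u,v\}$, contract the factors on the side of $u$, with $b$ fixed. This gives a matrix $W_{u\to v}^{(b)}$ with $r_e$ columns, which we call a *message*. We have

$$X^{(e,b)}=W_{u\to v}^{(b)}\,(W_{v\to u}^{(b)})^\top.$$

If $\sigma_T(X)>0$, all messages have full column rank.

Fix the output indices in $I_v$. Every other output index occurs in only one branch at $v$, so $J_v$ acts on this slice as $\bigotimes_{u\sim v}W_{u\to v}$. In particular, $J_v$ is injective.

### B.1 Proof of Lemma 1

Let $\Pi_{u\to v}$ project the columns of each $(e,b)$-unfolding onto the column space of $W_{u\to v}^{(b)}$, and let $\bar\Pi=I-\Pi$. For fixed $v$, the projectors $\Pi_{u\to v}$ commute and their product is $P_v$. Therefore

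$$I-P_v\preceq\sum_{u\sim v}\bar\Pi_{u\to v}.$$

The two projectors of an edge also commute, because one acts on columns and the other on rows. With $Q_e=\bar\Pi_{u\to v}\bar\Pi_{v\to u}$, this gives

$$\bar\Pi_{u\to v}+\bar\Pi_{v\to u}\preceq I+Q_e.$$

Sum the first inequality over the $N$ vertices, and apply the second to the $N-1$ edges. We obtain $NI-H\preceq(N-1)I+\sum_eQ_e$, that is,

$$H\succeq I-\sum_eQ_e.$$

Now work in one unfolding $(e,b)$. Let $A$ and $A'$ project onto the orthogonal complements of the column and row spaces of $X$. Then $AX_\star=-A\Delta$ and $X_\star A'=-\Delta A'$, so

$$A\Delta A'=-AX_\star X_\star^\dagger X_\star A'=-A\Delta X_\star^\dagger\Delta A'.$$

Summing squared norms over $b$ gives $\|Q_e\Delta\|^2\le\|\Delta\|^4/\sigma_T(X_\star)^2$. The lemma follows. ∎

### B.2 Proof of Lemma 2

By multilinearity, $\mathcal R(E)=\sum_{|S|\ge2}X_S$, where $X_S$ is the contraction with $F_v$ replaced by $E_v$ for $v\in S$. Fix $S$, and root the tree at some $o\in S$.

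For each edge $e$ and each $b$, we may multiply one endpoint by an invertible $r_e\times r_e$ matrix and the other by its inverse transpose, doing the same to the increments. This change of basis preserves $X$, $X_S$ and every $J_vE_v$. Use it to give orthonormal columns to all messages directed toward $o$.

Let $v\ne o$ have parent $u$. Let $\widehat F_v^{(b)}$ be the unfolding of $F_v$ whose columns are indexed by the summed indices of $\{u,v\}$. Then

$$W_{v\to u}^{(b)}=\operatorname{diag}\Big(\bigotimes_{w\sim v,\ w\ne u}W_{w\to v}\Big)\widehat F_v^{(b)}, \tag{6}$$

with one diagonal block for each value of the remaining output indices of $v$. The first matrix on the right is an isometry, so $\widehat F_v^{(b)}$ has orthonormal columns.

The reverse message $W_{u\to v}^{(b)}$ has the same nonzero singular values as $X^{(e,b)}$, for $e=\{u,v\}$. Hence $\|E_v\|\le\|J_vE_v\|/\sigma_T(X)$. At the root, $J_o$ is an isometry, so $\|E_o\|=\|J_oE_o\|$.

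Apply (6) from the leaves upward, with the factors in $S$ replaced by their increments. This yields

$$\|X_S\|\le\prod_{v\in S}\|E_v\|\le\sigma_T(X)^{1-|S|}\prod_{v\in S}\|J_vE_v\|.$$

Now use (4). ∎

### B.3 Proof of Theorem 1

Assume inductively that $\|\Delta\|\le0.1\sigma_T(X_\star)/N$. Then $\sigma_T(X)\ge0.95\sigma_T(X_\star)$.

Let $G=\mathcal A^*\mathcal A(\Delta)$. Every element of the range of $J_v$ is a model tensor. Polarizing the isometry assumption therefore gives $\|P_v(G-\Delta)\|\le\delta\|\Delta\|$.

The update has $J_vE_v=-\eta P_vG$, so the next error is

$$\Delta_+=(I-\eta H)\Delta-\eta\sum_vP_v(G-\Delta)+\mathcal R(E).$$

We bound the three terms in turn.

1. Since $0\preceq\eta H\preceq I$, Lemma 1 gives $\|(I-\eta H)\Delta\|^2\le(1-0.99\eta)\|\Delta\|^2$. The first term has norm at most $(1-0.49\eta)\|\Delta\|$.
2. The second has norm at most $\eta N\delta\|\Delta\|\le0.1\eta\|\Delta\|$.
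3. We have $U\le1.05\eta N\|\Delta\|\le\sigma_T(X)$. Lemma 2 and $\eta N\le1$ bound the third by $0.12\eta\|\Delta\|$.

Thus $\|\Delta_+\|\le(1-\eta/4)\|\Delta\|$, which closes the induction. ∎

### B.4 Comparison of $\sigma_T$ and $\sigma$

Suppose that the model is also wide and $\sigma(X)>0$. The messages into any factor $v$ then have full column rank, and we can make their columns orthonormal as in B.2. After this change of basis, $X^{(v,b)}$ has the nonzero singular values of $F_v^{(b)}$.

For an edge $e\ni v$, the matrix $X^{(e,b')}$ has the nonzero singular values of the corresponding unfolding $\widehat F_v^{(b')}$. A subset of the rows of this unfolding consists of $r_e$ columns of some $F_v^{(b)}$. Its least singular value is therefore at least $\sigma(X)$. ∎

## C Proof for All Other Models

### C.1 Proof of Lemma 3

Assume inductively that $\|\Delta\|\le\sigma(X_\star)/(20N)$, so that $\sigma(X)\ge0.975\sigma(X_\star)$. Put

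$$M_v=J_vD_vJ_v^\top,\qquad M=\sum_vM_v,\qquad q=\langle\Delta,M\Delta\rangle\le\tfrac32\|\Delta\|^2.$$

The increments satisfy $J_vE_v=-M_v\Delta$. From $0\preceq M_v\preceq M\preceq\frac32I$ we get

$$\|\Delta-M\Delta\|^2\le\|\Delta\|^2-q/2,\qquad\sum_v\|J_vE_v\|^2\le\tfrac32q.$$

Hence $U^2\le\frac32Nq\le\sigma(X)^2$. Lemma 7 gives

$$\|\mathcal R(E)\|\le\frac{3Nq}{2\sigma(X)}\le\|\Delta\|.$$

Consequently

$$\|\Delta_+\|^2\le\|\Delta\|^2-\frac q2+3\|\Delta\|\frac{3Nq}{2\sigma(X)}\le\|\Delta\|^2-\frac q4.$$

This closes the induction and shows that $\sum_tq_t\le4\|\Delta_0\|^2$. By Lemma 7,

$$\sum_{t,v}\|\Theta_{v,t}\|_{\mathsf{op}}^2\le\frac{6\|\Delta_0\|^2}{(0.975\,\sigma(X_\star))^2}\le7\epsilon^2.\qquad∎$$

### C.2 Proof of Lemma 4

We construct curves of the form

$$Y(s)=\sum_{\omega\in\Omega}s^{h(\omega)}e_\omega,$$

where $\Omega$ is separated, $0^0=1$, and $h$ takes nonnegative integer values, including $1$. Property 3 is then automatic. Indeed, $Z$ is the indicator of $\{h=1\}$, and by Lemma 8 every $\Theta Y(0)$ vanishes on that set.

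Form the graph in which two indices are adjacent when some factor contains both. A join tree exists if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in some factor [BFMY83]. A model that is not tree-like therefore falls into one of three cases.

In the first two cases we select shared indices $i_1,\dots,i_k$, with $3\le k\le N$, and let $z_j\in\{0,1\}$ be the parity of the value of $i_j$. We use the basis tensors $e_x$ of (5), with $h$ a function of $z$.

**Case 1: a chordless cycle $i_1,\dots,i_k$.** Each consecutive pair lies in some factor. No factor contains more of the cycle than one consecutive pair. Put $z_{k+1}=1-z_1$ and define

$$d_j=|z_j-z_{j+1}|,\qquad h=\tfrac12\Big(\sum_{j=1}^kd_j-1\Big). \tag{7}$$

The sum of the $d_j$ is odd, so $h$ is a nonnegative integer, and it takes the value $1$. Since $s^h=s^{-1/2}\prod_js^{d_j/2}$, equation (5) gives property 1. Any values of a consecutive pair can be completed so that exactly one $d_j$ equals $1$, that is, so that $h=0$.

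**Case 2: a clique that lies in no factor.** Choose a minimal one, $i_1,\dots,i_k$. Every proper subset of it lies in some factor. Define

$$h=\big[(1-z_1)(1-z_2)(1-z_3)+z_1z_2z_3\big]\prod_{j>3}(1-z_j).$$

The cubic terms in the bracket cancel. Thus $h$ is a sum of monomials of degree at most $k-1$, each a function of the indices of one factor, and (5) gives property 1. The function $h$ is the indicator of two points at Hamming distance three. Hence any $k-1$ of the bits can be completed so that $h=0$.

In both cases, each parity accounts for at least a third of the values of its index. For fixed $x_v$, at least a fraction $3^{-k}$ of the completions therefore have $h=0$. The total number of completions does not depend on the value of $x_v$. By A.3, for $0\le s\le1$ the squared singular values at $v$ are positive and within a factor $3^k$ of one another. This proves property 2.

**Case 3: a summed index with $d\ge2$ values lies in $k\ge3$ factors.** Let $\Phi'$ be the tensor (5), with all $w_v=1$, for the model with this index deleted. Define

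$$C(s)=\frac{(e_1+\sqrt s\,e_2)^{\otimes k}-(e_1-\sqrt s\,e_2)^{\otimes k}}{2\sqrt s}+\sum_{a=3}^de_a^{\otimes k},\qquad Y(s)=C(s)\otimes\Phi'.$$

Here the $k$ modes of $C(s)$ are merged with the private indices of the $k$ factors. For $s>0$, the tensor $C(s)$ is a sum of $d$ rank-one tensors, which gives property 1.

The first term of $C(s)$ has entry $s^j$ at each string in $\{1,2\}^k$ with exactly $2j+1$ twos, and vanishes elsewhere. Thus $Y(s)$ has the required form, and its support is separated.

For $0\le s\le1$, each unfolding of $C(s)$ has $d$ orthogonal rows with squared norms in $[1,2^k]$. At each factor, the nonzero rows of the unfoldings of $\Phi'$ are orthogonal and have equal norms. Property 2 follows. ∎

### C.3 Proof of Theorem 2

Tuples $g=(g_v)$ of invertible multipliers form a Lie group acting on tensors. The orbit map $g\mapsto gY(0)$ has constant rank. By the constant rank theorem, it maps a small neighborhood of the identity onto a smooth submanifold through $Y(0)$. By Lemma 4, the tangent space of this submanifold at $Y(0)$ is orthogonal to $Z$.

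Hence there is $\gamma>0$ with the following property. If $\max_v\|g_v-I\|_{\mathsf{op}}\le\gamma$, then $\|g^{-1}\|_{\mathsf{op}}\le1.1$, and $V=g^{-1}Y(0)-Y(0)$ satisfies

$$|\langle Z,V\rangle|\le0.1\|Z\|\,\|V\|.$$

For such $g$ we have $\|sZ-V\|\ge0.99s\|Z\|$. Since $Y(s)=Y(0)+sZ+O(s^2)$, it follows that

$$\|gY(s)-Y(0)\|\ge\frac{\|Y(s)-Y(0)-V\|}{1.1}\ge0.9s\|Z\|-O(s^2), \tag{8}$$

uniformly in $g$.

Take $X_0=Y(s)$ and $X_\star=Y(s^2)$. Then

$$\|X_\star-Y(0)\|=O(s^2),\qquad\|X_0-X_\star\|=s\|Z\|+O(s^2).$$

By continuity, every sufficiently small $\epsilon$ equals $\|X_0-X_\star\|/\sigma(X_\star)$ for some small $s$.

By Lemma 3, $X_t=gX_0$ with $g_v=(I+\Theta_{v,t-1})\cdots(I+\Theta_{v,0})$. The Cauchy–Schwarz inequality gives

$$\|g_v-I\|_{\mathsf{op}}\le\exp\Big(\sum_{\tau<t}\|\Theta_{v,\tau}\|_{\mathsf{op}}\Big)-1\le\exp(\sqrt{7t}\,\epsilon)-1.$$

This is at most $\gamma$ when $t\le c/\epsilon^2$ and $c$ is small. For these $t$, inequality (8) yields

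$$\|X_t-X_\star\|\ge0.9s\|Z\|-O(s^2)\ge\tfrac12\|X_0-X_\star\|.\qquad∎$$

## D Proof for Tensor Rings

In this appendix $r=2$ and $Y(s)=\sum_zs^{h(z)}e_z$, where $h$ is given by (7) with $k=N$.

Fix the values of the two summed indices of factor $v$. The other $d_j$ then run once through all patterns of the required parity. By A.3, the squared singular values of each unfolding are

$$\sum_j\binom{N-1}{2j}s^{2j}\qquad\text{and}\qquad\sum_j\binom{N-1}{2j+1}s^{2j}.$$

For small $|s|$, the second lies between the first and $N-1$ times the first. Hence

$$\sigma(Y(s))\ge1,\qquad\kappa(Y(s))\le\sqrt{N-1}. \tag{9}$$

### D.1 Proof of Lemma 5

For $X=\mathcal X(F)$ with invertible factors, consider the pairs $(A,A')$ of $4\times4$ matrices such that applying $A$ to mode 2 of $X$ has the same effect as applying $A'$ to mode 1. We claim that these pairs form a four-dimensional space, in which

$$A=F_2(A_0\otimes I_2)F_2^{-1},\qquad A_0\in\mathbb R^{2\times2}. \tag{10}$$

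By conjugation, it suffices to take all $F_v=I$. Then $X$ is a tensor product of copies of $\phi=e_0\otimes e_0+e_1\otimes e_1$, one for each bond.

Acting on mode 1 leaves the copy on the bond $z_3$ intact, since $N\ge3$. The map $C\mapsto(C\otimes I)\phi$ is injective, so $A$ must act as the identity on $z_3$. Conversely, applying $A_0$ at one end of the bond $z_2$ equals applying $A_0^\top$ at the other. Finally, $A$ determines $A'$, because the first unfolding has full row rank. This proves the claim.

Next define $\omega(A;a,a')=\det[a,Aa,a',Aa']$ for $a,a'\in\mathbb R^4$. Let $R$ be the plane rotation by $\pi/2$. Identify $\mathbb R^4$ with $\mathbb C^2$ so that $R\otimes I_2$ is multiplication by $\mathrm i$. Then

$$\omega(R\otimes I_2;a,a')=\varsigma\,|{\det}_{\mathbb C}[a,a']|^2$$

for a fixed sign $\varsigma$.

If $A_0$ has nonreal eigenvalues, write $A_0=S(\alpha I+\beta R)S^{-1}$ with $S$ real and $\beta\ne0$. For $A$ as in (10),

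$$\omega(A;a,a')=\det F_2\cdot(\det S)^2\beta^2\cdot\omega(R\otimes I_2;\tilde a,\tilde a'),$$

where $\tilde a,\tilde a'$ are the preimages of $a,a'$ under $F_2(S\otimes I_2)$. So whenever $\omega(A;a,a')\ne0$, its sign is $\varsigma\operatorname{sgn}\det F_2$.

For the limit tensor, choose $A$ with $A_0=R$, and choose $a,a'$ with $\omega(A;a,a')\ne0$. The pairs $(A,A')$ form the kernel of a linear map that depends continuously on the tensor. This kernel has dimension four along the sequence and at its limit, so the kernels converge.

There are therefore matrices $A^{(n)}\to A$ of the form (10) for $F^{(n)}$. For large $n$, they have nonreal eigenvalues, and $\omega(A^{(n)};a,a')$ has the sign of $\omega(A;a,a')$. The conclusion follows. ∎

### D.2 Proof of Theorem 3

We may assume that $\epsilon\le1/(20N)$. For $s>0$, the tensor $Y(s)$ has diagonal factors with positive entries.

In the sequence $z_1,\dots,z_{N+1}$, the number of ascents plus the number of descents is $2h+1$. Their difference is $1-2z_1$. There are thus $h+z_1$ descents, and

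$$(-1)^h=(-1)^{z_1}\prod_{v=1}^N(-1)^{z_v(1-z_{v+1})}.$$

Multiply the factors of $Y(s)$ by these signs, assigning $(-1)^{z_1}$ to factor 1. This gives a factorization of $X_\star=Y(-s)$. Exactly one diagonal entry of its second factor is negative, so that factor has negative determinant.

Choose $s$ small enough that (9) holds and $\|Y(s)-Y(-s)\|<\epsilon$. The set

$$\{F:\ \|\mathcal X(F)-X_\star\|<\epsilon\,\sigma(X_\star),\ \det F_2>0\}$$

is then open and nonempty.

Start any stable block method in this set. All initial factors are invertible, because $\sigma(X_0)>0$. By Lemma 3, every multiplier has $\|\Theta_{v,t}\|_{\mathsf{op}}<1$. The factors therefore remain invertible, and $\det F_2^t>0$ for all $t$. By Lemma 5, no sequence of these iterates converges to $X_\star$, so $\inf_t\|X_t-X_\star\|>0$. ∎

## E Proof for Richer Preconditioners and Momentum

### E.1 Proof of Theorem 4

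Take $X_\star=Y(s)$ from Appendix D, with $s>0$ small. Let $P_{-u}$ project onto the sum of the ranges of $J_w$ over $w\ne u$. By Lemma 7, this projector does not depend on the factorization.

Write $D=A^\top A$, where $A$ has column blocks $A_w$. Since $D_{uv}=0$, the ranges of $A_u$ and $A_v$ are orthogonal. Let $Q$ project onto the range of $A_v$. Then

$$D=A^\top QA+A^\top(I-Q)A.$$

Both terms are positive semidefinite. The first vanishes on factor $u$, and the second vanishes on factor $v$. With $\lambda=\|JDJ^\top\|_{\mathsf{op}}$, we obtain

$$JDJ^\top\preceq\lambda\,(P_{-u}+P_{-v}).$$

The tensor $Y'(s)$ lies in the range of $J$ and tends to $Z\ne0$. It therefore suffices to show that $P_{-u}Y'(s)\to0$ for every $u$.

By Lemma 8, $P_{-u}$ acts on $Y'(s)$ as the projector onto $\{Y(s)\varphi:\varphi\in\mathcal F_u\}$. Here the product is entrywise, and $\mathcal F_u$ consists of the functions

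$$\varphi=\alpha+\sum_{w\ne u}\gamma_wd_w+\sum_w\beta_w(2z_w-1).$$

Suppose that $\varphi$ vanishes on $\{h=0\}$. This set and all the $d_w$ are invariant under flipping every bit.- The even part $\alpha+\sum\gamma_wd_w$ must vanish there. A configuration with $d_u=1$ gives $\alpha=0$, and one with $d_w=1$ then gives $\gamma_w=0$.
- The odd part vanishes at the strings $0^j1^{N-j}$ for $1\le j\le N$. Taking successive differences gives $\beta_2=\dots=\beta_N=0$, and then $\beta_1=0$.

Thus $\varphi\mapsto Y(0)\varphi$ is injective on $\mathcal F_u$, and the projector onto $Y(s)\mathcal F_u$ is continuous at $s=0$. At $s=0$ it annihilates $Z$, whose support is disjoint from that of $Y(0)$. ∎

### E.2 Proof of Lemma 6

Call the summed indices $i,j,k\in[r]$, and let $\mathcal F$ be the space of sums of functions of two of them. Put $q=\lfloor r/3\rfloor$.

For each of the $K$ thresholds $\ell=q,\dots,2q$, let $c_\ell(i,j)$ be the indicator that exactly one of $i,j$ is at most $\ell$. Define

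$$h_\ell(i,j,k)=\tfrac12\big(c_\ell(i,j)+c_\ell(j,k)-c_\ell(i,k)\big)\in\mathcal F.$$

This is the indicator that the threshold separates $j$ from both $i$ and $k$. At the point $(\ell,\ell+1,\ell)$, only $h_\ell$ is nonzero. Let $\Omega_0$ be the common zero set of all the $h_\ell$.

**A well-conditioned limit.** Add the following four measures, each supported on $\Omega_0$.

1. For each $(i,j)$, spread unit mass uniformly over $k>2q$ if $j\ge i$, and over $k\le q$ otherwise.
2. Do the same with the roles of $i$ and $k$ exchanged.
3. For each $(i,k)$, place unit mass at $j=\lfloor(i+k)/2\rfloor$.
4. Place mass $1/r$ at every point of $\Omega_0$.

Each of the first three has one pair marginal identically equal to $1$, and these cover the three pairs. The pair marginals of the four measures are bounded by $r/q$, $r/q$, $2$ and $1$ respectively, and $r/q\le5$. The sum is therefore strictly positive on $\Omega_0$, with all pair marginals in $[1,12]$.

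Maximize entropy among measures on $\Omega_0$ with these marginals. A strictly positive feasible point exists, so the maximizer is strictly positive. By Lagrange multipliers, it equals $e^{\varphi_0}$ on $\Omega_0$ for some $\varphi_0\in\mathcal F$. Set

$$y_s=e^{\varphi_0/2}\prod_\ell s_\ell^{\,h_\ell},\qquad Y_s=\sum_xy_s(x)e_x.$$

By (5), $Y_s$ is a model tensor when all $s_\ell>0$. At $s=0$ we have $\kappa\le\sqrt{12}$, so $\kappa(Y_s)\le4$ for all small $s$.

**Separated eigenvalues.** By Lemma 8, $H$ preserves the span of the $e_x$. On that span, it is the sum of the three projectors onto $\{y_s\varphi\}$, where $\varphi$ is a function of one given pair of indices.

This operator is defined and continuous for all small $s\ge0$, because the pair marginals of $y_s^2$ are positive. Its rank is the dimension of the restriction of $\mathcal F$ to the support of $y_s$.

Start from $s=0$, and make the $s_\ell$ positive one at a time. When $s_\ell$ becomes positive, the support grows to include $(\ell,\ell+1,\ell)$. The function $h_\ell$ vanishes on the old support but not on the new one, so the rank strictly increases.

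If $s_\ell$ is chosen small enough, a new positive eigenvalue appears that is as small as we wish, and the earlier eigenvalues move as little as we wish. After $K$ such choices we have the required eigenvalues. ∎

### E.3 Proof of Theorem 5

Take the tensor of Lemma 6 with $\zeta\le1/B$. Let $Z_1,\dots,Z_K$ be unit eigenvectors for $\lambda_1,\dots,\lambda_K$. They are orthogonal and lie in the range of $J$.

**Part 1.** Since $\operatorname{rank}D_1<K$, their span contains a unit tensor $Z$ with $D_1J^\top Z=0$. Let $D=D_0+D_1$ and $\lambda=\|JDJ^\top\|_{\mathsf{op}}$. Each block of $D_0$ satisfies $J_v(D_0)_{vv}J_v^\top\preceq\lambda P_v$. Therefore

$$\langle Z,JDJ^\top Z\rangle\le\lambda\langle Z,HZ\rangle\le\lambda\zeta,$$

and $\chi(D)\ge B$.

**Part 2.** The weights for Lagrange interpolation at zero are

$$\mu_a=\prod_{a'\ne a}\frac{\lambda_{a'}}{\lambda_{a'}-\lambda_a}.$$

As $\zeta\to0$, we have $\mu_K\to1$ and $\mu_a\to0$ for $a<K$. Decrease $\zeta$ so that $\Lambda=\sum_a|\mu_a|\le3/2$. Put $\Delta=\sum_a|\mu_a|^{1/2}Z_a$, so that $\|\Delta\|^2=\Lambda$.

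For every polynomial $p$ of degree less than $K$ with $p(0)=1$,

$$1=\Big|\sum_a\mu_ap(\lambda_a)\Big|\le\Lambda^{1/2}\|p(H)\Delta\|.$$

Hence $\|p(H)\Delta\|\ge\frac23\|\Delta\|$.

Let $F_\star$ factorize $X_\star$. Choose $E$ with $JE=\Delta$, and start (3) at $F_\star+\xi E$. The map $\Gamma$ is smooth near $F_\star$ and vanishes there, and its derivative satisfies $J\,\Gamma'(F_\star)=-HJ$. Induction on $t$ gives

$$X_t-X_\star=\xi\,p_t(H)\Delta+O(\xi^2),$$

where $p_t$ has degree at most $t$ and $p_t(0)=1$.

Every $t\le r/3$ is less than $K$. For all sufficiently small $\xi>0$, it follows that $\|X_t-X_\star\|\ge\frac12\|X_0-X_\star\|>0$ throughout this range. ∎
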